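\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}
\newcommand{\TV}{\mathsf{TV}}
\newcommand{\TC}{\mathrm{TC}}
\newcommand{\DTC}{\mathrm{DTC}}
\newcommand{\RS}{\mathrm{RS}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bN}{\mathbf{N}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calV}{\mathcal{V}}

\title{Optimal unmasking schedules, one token at a time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A masked diffusion model saves time by generating several tokens per step, at the cost of ignoring the dependence among them. Chen, Cong, and Li~\cite{CCL}, and independently Lavenant and Zanella~\cite{LZ}, determined this cost exactly: the expected KL error of an unmasking schedule is the $L^1$ error of a left Riemann approximation to the \emph{information curve} of the data distribution. We give a shorter proof, which charges the error to individual tokens. The $j$-th token pays a nonnegative amount whose mean is, by definition, the gap between the curve and its approximation at $j$. The proof needs no auxiliary curve, no computation over batches, and no separate monotonicity lemma.

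We also give short proofs of the other two results of Chen, Cong, and Li. Their query lower bounds follow from one union bound, which raises the total variation error in their formal statements from $1/16$ to $1-o(1)$. Their schedules for small total correlation and dual total correlation can be replaced by closed-form ones, each analyzed by rescaling an integral.
\end{abstract}

\tableofcontents

\section{Introduction}

Masked diffusion models generate a string $X\sim\mu$ in $\Sigma^n$ by gradually filling in its coordinates. Here $\Sigma$ is a finite vocabulary. Given the values $X_S=x_S$ chosen so far, one call to the model returns the conditional marginal of every remaining coordinate. Filling in one coordinate per call produces an exact sample after $n$ calls.

\medskip
\noindent\textbf{Unmasking in parallel.} To use fewer calls, fix an \emph{unmasking schedule}, that is, positive integers $s_1,\ldots,s_k$ with sum $n$. Step $t$ of the sampler has two parts:
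\begin{itemize}
\item Choose a uniformly random set $S_t$ of $s_t$ coordinates that are still masked.
\item Draw these coordinates independently, each from its conditional marginal given the values on $S_1\cup\cdots\cup S_{t-1}$.
\end{itemize}
The main theorem of Chen, Cong, and Li~\cite{CCL} is an exact formula for the error of this sampler. The formula has one term per token, but its derivations in~\cite{CCL,LZ} begin with one term per step and then regroup. This suggests a question:
\begin{center}
\emph{Can each term of the error formula be read off directly from the sampler?}
\end{center}

\subsection{Result 1: The optimal schedule, token by token}

We first recall the objects in the formula.

\begin{definition}[Expected KL error]
Let $\nu^{S_1,\ldots,S_k}$ be the law of the sampler's output given the sets $S_1,\ldots,S_k$. The \emph{expected KL error} of the schedule is
\[
\err=\E_{S_1,\ldots,S_k}\,\KL{\mu}{\nu^{S_1,\ldots,S_k}}.
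\]
\end{definition}

\begin{definition}[Information curve]\label{def:curve}
The \emph{information curve} $\bZ=(Z_1,\ldots,Z_n)$ of $\mu$ is given by $Z_j=\E_{S,i}\,I(X_i;X_S)$, where $S$ is a uniform subset of $[n]$ of size $j-1$ and $i$ is uniform in $[n]\setminus S$.
\end{definition}

\begin{definition}[Left Riemann approximation]
Let $\bN$ be a vector of integer \emph{nodes} $1=N_1<\cdots<N_k\le n$, and put $N_{k+1}=n+1$. For $j\in[n]$, let $a(j)$ be the largest node that is at most $j$. The \emph{left Riemann approximation} of $\bZ$ is $Z^{\bN}_j=Z_{a(j)}$, and its error is
\[
\|\bZ-\bZ^{\bN}\|_{L^1}=\sum_{j=1}^n|Z_j-Z_{a(j)}|.
\]
\end{definition}

\begin{theorem}[Theorem 1.4 of \cite{CCL}]\label{thm:main}
For every distribution $\mu$ over $\Sigma^n$, every $1\le k\le n$, and every schedule $s_1,\ldots,s_k$,
\[
\err=\|\bZ-\bZ^{\bN}\|_{L^1},\qquad\text{where } N_t=1+s_1+\cdots+s_{t-1}.
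\]
Consequently, if $\bN^*$ minimizes the right-hand side among vectors of $k$ nodes, then $s_t=N^*_{t+1}-N^*_t$ is an optimal $k$-step schedule.\footnote{The last node is required to be less than $n$ in~\cite{CCL}. We allow $N_k=n$, which is needed to include schedules with $s_k=1$.}
\end{theorem}

\noindent The proof, in Section~\ref{sec:main}, lists the tokens in the order they are unmasked and breaks ties at random. The $j$-th token ought to be conditioned on $j-1$ random others, but the sampler conditions it on only $a(j)-1$ of them. On average it therefore loses $Z_j-Z_{a(j)}$ in mutual information, and the KL error is the sum of these losses.

\subsection{Result 2: Impossibility by a union bound}

The optimal schedule depends on $\bZ$. The second result of~\cite{CCL} is that an algorithm which does not know $\bZ$ cannot match this schedule, because a jump in the curve can be hidden at an unknown position. We prove a quantitatively stronger form.

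\begin{theorem}[Hiding a jump, see Theorem~\ref{thm:lower} for the formal statement]
Every information curve is realized by a distribution with the following property. Any algorithm that makes at most $T$ queries on it has total variation error at least $1-2(T+1)/(n-1)$ on some distribution whose curve differs by a single added jump.
\end{theorem}

\noindent The simplification is to treat the algorithm's output as one more query. To produce a valid sample it must then do the very thing that its queries are unlikely to do.

\subsection{Result 3: (Dual) total correlation by a change of variables}

The third result of~\cite{CCL} gives good schedules from an upper bound on either of two numbers.

\begin{definition}[Total correlation and dual total correlation]
Writing $X_{-i}$ for all coordinates but the $i$-th, let
\[
\TC=\sum_{i=1}^n H(X_i)-H(X),\qquad \DTC=H(X)-\sum_{i=1}^n H(X_i\mid X_{-i}).
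\]
\end{definition}

\begin{theorem}[Number of steps in terms of $\TC$ or $\DTC$]\label{thm:tcdtc}
Let $\epsilon>0$ and $C\ge0$. There is a schedule, depending only on $n,\epsilon,C$, with
\[
k\le 2+(1+C/\epsilon)\log n
\]
steps and $\err\le\epsilon$ for every $\mu$ with $\TC\le C$. The same holds with $\DTC$ in place of $\TC$.
\end{theorem}

\noindent This implies Theorem 1.9 of~\cite{CCL}, where the bound is $2+(1+\log n)(1+\lceil C/\epsilon\rceil)$. Both $\TC$ and $\DTC$ are areas bounded by the information curve. A geometric schedule distorts the horizontal axis by at most a fixed factor, so it changes the relevant area by at most that factor.

\subsection{Related work}

The three results are due to~\cite{CCL}, and the first also to~\cite{LZ}. Apart from the improved bounds just noted, our contribution lies in the proofs.

\medskip
\noindent\textbf{The proof of Chen, Cong, and Li~\cite{CCL}.} They write the KL error as a sum of conditional total correlations, one per step, and expand each into joint entropies. Averaging gives an expression in an auxiliary average entropy curve. A lemma and a telescoping sum convert it to the information curve, and Han's inequality identifies the result with an $L^1$ distance.

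\medskip
\noindent\textbf{The proof of Lavenant and Zanella~\cite{LZ}.} This is the simplest earlier proof we know, and the closest to ours. They also start from conditional total correlations (their Proposition~2). They then evaluate two expected log-likelihoods by separate averaging arguments, the target's along a random permutation and the sampler's batch by batch (Lemma~6). Both are expressed through a vertical shift of $\bZ$, whose monotonicity is proved on its own (Lemma~5).

Their argument is already short, and ours rests on the same principles, the chain rule and the symmetry of a random order. The saving comes from letting one permutation both order the chain rule and define the sampler's batches. The two likelihoods can then be compared factor by factor \emph{before} averaging. A single identity, Eq.~\eqref{eq:token}, supplies the decomposition, the value of each term, and its sign.

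\medskip
\noindent\textbf{Products of conditionals.} Expanding the divergence from a product of conditionals into one mutual information term per variable is classical; see Chow and Liu~\cite{CL}. Huang, Li, and Montanari~\cite[Section~2.2]{HLM} use this expansion along a random order for a sequential sampler that sees only a finite window. Eq.~\eqref{eq:token} is the same expansion, with the earlier batches in the role of the window.

\medskip
\noindent\textbf{Query lower bounds.} We take the hard distributions, the oracle convention, and the notion of hitting a code from~\cite{CCL}. Their proof compares mixtures over the leaves of a stochastic decision tree, applies Markov's inequality, and is then repeated for general curves. We use the standard coupling of two runs that agree until a bad event occurs (see, e.g.,~\cite{BR}).

\medskip
\noindent\textbf{Geometric schedules.} The use of geometric step sizes for Theorem~\ref{thm:tcdtc} is from~\cite{CCL}, where the schedules come from rounded recursions and are analyzed by summation by parts. Wu and Cai~\cite[Appendix~G]{WC} give a derivation following theirs. Geometric bins for monotone functions go back at least to Birg\'e~\cite{Birge}. Related bounds for other schedules and samplers appear in~\cite{ZC,SZ}, and bounds in terms of finer measures of dependence in~\cite{DHW,Wainwright}. We do not claim to improve on these.

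\section{Technical preliminaries}

\subsection{Notation}

Logarithms are natural, and $X\sim\mu$. For a permutation $\sigma$ of $[n]$ we write $Y_j=X_{\sigma(j)}$ and $Y_{<j}=(Y_1,\ldots,Y_{j-1})$. Entropies and mutual informations involving $Y$ are always computed with $\sigma$ held fixed. We write $\mu(A\mid B)$ for the conditional probability under $\mu$ of the realized value of $A$ given that of $B$. It is positive almost surely.

\subsection{Oracle model}

A \emph{pinning} is a pair $(S,x)$ with $S\subseteq[n]$ and $x\in\Sigma^S$. A \emph{conditional marginal oracle} for $\mu$ answers the query $(S,x)$ with the laws of $X_i$ given $X_S=x$, for all $i\notin S$. As in~\cite{CCL}, any answer is allowed when the pinning has probability zero. Such answers do not affect $\err$, which involves the output law only on the support of $\mu$.

\subsection{Information-theoretic quantities}

For Theorem~\ref{thm:main} we need only the definition of mutual information and the fact that discarding data cannot increase it:
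\begin{equation}\label{eq:basic}
I(A;B)=\E\log\frac{\mu(A\mid B)}{\mu(A)},\qquad I(A;B,B')\ge I(A;B).
\end{equation}
The next lemma, which is also in~\cite{CCL}, is used only for Results 2 and 3.

\begin{lemma}\label{lem:areas}
We have $0=Z_1\le\cdots\le Z_n$, $\ \TC=\sum_j Z_j$, and $\DTC=\sum_j(Z_n-Z_j)$.
\end{lemma}

\begin{proof}
For each $\sigma$, the chain rule $H(X)=\sum_j H(Y_j\mid Y_{<j})$ gives
\[
\TC=\sum_j I(Y_j;Y_{<j}),\qquad \DTC=\sum_j\bigl[I(Y_j;Y_{-j})-I(Y_j;Y_{<j})\bigr].
\]
Also $I(Y_j;Y_{<j})\ge I(Y_j;Y_{<j-1})$ for $j\ge2$. Average these relations over a uniform $\sigma$: by Definition~\ref{def:curve}, $I(Y_j;Y_B)$ has mean $Z_{|B|+1}$ for any fixed $B\subseteq[n]\setminus\{j\}$. Finally, $Z_1=0$ by definition.
\end{proof}

\section{Charging the error to tokens: proof of Theorem~\ref{thm:main}}\label{sec:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Generate the sampler's sets by cutting a uniform permutation $\sigma$ at the nodes, so that $S_t=\{\sigma(j):N_t\le j<N_{t+1}\}$. Fix $\sigma$. The chain rule conditions the $j$-th token on those before position $j$, and the sampler conditions it on those before position $a(j)$. Hence
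\begin{equation}\label{eq:token}
\KL{\mu}{\nu^{S_1,\ldots,S_k}}
=\E\log\prod_{j=1}^n\frac{\mu(Y_j\mid Y_{<j})}{\mu(Y_j\mid Y_{<a(j)})}
=\sum_{j=1}^n\bigl[I(Y_j;Y_{<j})-I(Y_j;Y_{<a(j)})\bigr],
\end{equation}
and every bracket is nonnegative, by Eq.~\eqref{eq:basic}.

Now average over $\sigma$. For $m\le j$, the set $\{\sigma(1),\ldots,\sigma(m-1)\}$ is uniform and $\sigma(j)$ is uniform outside it, so $I(Y_j;Y_{<m})$ has mean $Z_m$ by definition. The $j$-th bracket thus has mean $Z_j-Z_{a(j)}\ge0$, and summing gives $\err=\|\bZ-\bZ^{\bN}\|_{L^1}$. The optimality claim follows because $s_t=N_{t+1}-N_t$ is a bijection between node vectors and schedules.
\end{proof}

\noindent\textbf{The averaged output law.} Section~3 of~\cite{CCL} also bounds the error of $\nu=\E\,\nu^{S_1,\ldots,S_k}$, the output law when the sets are not recorded. As there, convexity of $-\log$ gives $\KL{\mu}{\nu}\le\err$.

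\section{Lower bounds when the curve is unknown}

Let $n\ge2$, let $q\ge n$ be a prime power, and fix distinct $\alpha_1,\ldots,\alpha_n\in\F_q$.

\begin{definition}[Shifted Reed--Solomon codes]
For $1\le d<n$, let $\RS_d$ be the set of vectors $(p(\alpha_1),\ldots,p(\alpha_n))$, where $p$ ranges over polynomials of degree less than $d$ over $\F_q$. A \emph{code of dimension $d$} is a set $\calV=v+\RS_d$ with $v\in\F_q^n$. We write $\calU_{\calV}$ and $\calU$ for the uniform distributions on $\calV$ and $\F_q^n$.
\end{definition}

\noindent By polynomial interpolation, any $d$ coordinates under $\calU_{\calV}$ are independent and uniform, and they determine the rest. Following~\cite{CCL}, the oracle for $\calU_{\calV}$ returns uniform marginals on pinnings of probability zero.

Fix any distribution $\mu^*$ over $\Sigma^n$, together with an oracle for it. We view $\mu_0=\mu^*\times\calU$ and $\mu_{\calV}=\mu^*\times\calU_{\calV}$ as distributions over $(\Sigma\times\F_q)^n$. Their oracles answer the two components of a query separately and return the products of the marginals.

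\begin{theorem}\label{thm:lower}
Let $\calA$ be a randomized, adaptive algorithm, which may depend on $\mu^*$, and let $\calA[\mu]$ be its output law given the oracle for $\mu$. Suppose that $\calA$ makes at most $T$ queries on $\mu_0$. Then for some code $\calV$,
\[
\TV(\mu_{\calV},\calA[\mu_{\calV}])\ge1-\frac{2(T+1)}{n-1}
\qquad\text{and}\qquad
\KL{\mu_{\calV}}{\calA[\mu_{\calV}]}\ge\log\frac{n-1}{2(T+1)}.
\]
\end{theorem}

\begin{proof}
Run $\calA$ on $\mu_0$ and record the $\F_q$-components of its queries and of its output, viewing the output as a pinning with $S=[n]$. Independently of this run and of each other, draw $d\in[n-1]$ and $v\in\F_q^n$ uniformly, and let $\calV=v+\RS_d$.

Say that $(S,x)$ \emph{hits} $\calV$ if $|S|\ge d$ and $x$ extends to an element of $\calV$. Since $x-v_S$ is uniform and $|\RS_d|=q^d$, each recorded pinning hits with probability at most
\[
\frac1{n-1}\sum_{d\le|S|}q^{d-|S|}\le\frac2{n-1}.
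\]
So except with probability $\eta=2(T+1)/(n-1)$, none of them hits.

A query that does not hit receives uniform marginals from $\calU_{\calV}$, by interpolation if $|S|<d$ and by convention otherwise. If nothing hits, the run on $\mu_{\calV}$ with the same random coins therefore repeats the run on $\mu_0$ query by query, and its output lies outside $G_{\calV}=\Sigma^n\times\calV$. Hence some $\calV$ has $\calA[\mu_{\calV}](G_{\calV})\le\eta$, while $\mu_{\calV}(G_{\calV})=1$. This gives the first bound. The second follows because, by Jensen's inequality, $\KL{P}{Q}\ge-\log Q(G)$ whenever $P(G)=1$.
\end{proof}

\noindent\textbf{Recovering the bounds of~\cite{CCL}.} Mutual information adds over independent components. So $\mu_0$ has the same curve $\bZ$ as $\mu^*$, and $\mu_{\calV}$ has the curve $Z_j+\mathbf{1}[j>d]\log q$. Section~4.2 of~\cite{CCL} considers algorithms with a budget of $O(\max(1,\min(\TC,\DTC))\log n)$ queries, assuming that $\min(\TC,\DTC)\log n=o(n)$ for $\mu^*$. By Lemma~\ref{lem:areas}, such an algorithm makes $T=o(n)$ queries on $\mu_0$. Theorem~\ref{thm:lower} then gives TV error $1-o(1)$ and unbounded KL error on some $\mu_{\calV}$. Taking $|\Sigma|=1$ gives the uniform-versus-code bound of their Section~4.1.

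\section{Geometric schedules: proof of Theorem~\ref{thm:tcdtc}}

\begin{proof}[Proof of Theorem~\ref{thm:tcdtc}]
If $C=0$, then $\bZ=0$ by Lemma~\ref{lem:areas}, and one step suffices. Otherwise let $\rho=1+\epsilon/C$. Define
\[
f(x)=Z_n-Z_{\lceil x\rceil}\quad(0<x\le n),\qquad g(x)=Z_{n-\lfloor x\rfloor}\quad(0\le x<n),
\]
and let both functions vanish for larger $x$. By Lemma~\ref{lem:areas} they are nonnegative and nonincreasing, with $\int_0^\infty f=\DTC$ and $\int_0^\infty g=\TC$. We specify a schedule by dividing the positions $1,\ldots,n$ into intervals, whose first elements are the nodes. By Theorem~\ref{thm:main}, $\err=\sum_j(Z_j-Z_{a(j)})$.

\medskip
\noindent\textbf{1. The $\DTC$ bound.} Group the positions $j$ by the value of $\lfloor\log_\rho j\rfloor$. Then $a(j)\ge j/\rho$, so
\[
\DTC+\err=\sum_{j=1}^n f(a(j))\le\sum_{j=1}^n f(j/\rho)\le\int_0^n f(x/\rho)\,dx\le\rho\,\DTC.
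\]
Thus $\err\le(\rho-1)\DTC\le\epsilon$ whenever $\DTC\le C$.

\medskip
\noindent\textbf{2. The $\TC$ bound.} Group the positions $j<n$ by the value of $\lfloor\log_\rho(n-j)\rfloor$, and put $n$ in a group of its own. Then $n-a(j)\le\rho(n-j)$, so
\[
\TC-\err=\sum_{j=1}^n g(n-a(j))\ge\sum_{m=0}^{n-1}g(\rho m)\ge\int_0^n g(\rho x)\,dx=\TC/\rho.
\]
Thus $\err\le(1-1/\rho)\TC\le\epsilon$ whenever $\TC\le C$.

\medskip
\noindent\textbf{Number of steps.} Either schedule has at most $2+\log_\rho n$ groups. Since $\log\rho\ge1-1/\rho=\epsilon/(C+\epsilon)$, this is at most $2+(1+C/\epsilon)\log n$.
\end{proof}

\end{document}
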